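# How wide must the second hidden layer of a linear threshold network be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear threshold networks with two hidden layers compute all piecewise constant functions on $\mathbb R^n$, and one hidden layer is not enough. We ask how many neurons the second layer needs when the first is unrestricted. For $0/1$-valued functions determined by $m$ hyperplanes, the known constructions use up to order $m^n$. We show that the worst case is $m^{\,n-2\sqrt n+O(1)}$, and we determine it up to a constant factor in infinitely many dimensions, $n=3,5,8,11,\dots$. In the plane, and for hyperplanes in general position in any fixed dimension, a bounded number of second-layer neurons suffices. This requires first-layer hyperplanes along which the function does not break. The upper bounds rest on a finite combinatorial description of the optimal width of each individual function, valid up to a factor depending only on $n$.

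## 1. Introduction

Once the depth needed to represent a class of functions is known, one would like to know how much work each layer has to do. For the activation $\sigma(t)=\mathbb 1_{\{t>0\}}$, Khalife, Cheng and Basu [8] proved that two hidden layers represent every piecewise constant function on $\mathbb R^n$, and that one does not when $n\ge2$. Their construction spends one second-layer neuron on each polyhedron of a compatible complex. For a function determined by $m$ hyperplanes, this can mean order $m^n$ neurons.

One might expect a wider first layer to be of no help. As shown in [8], later layers create no new breakpoints, so the first layer has to supply the hyperplanes along which the function breaks. Any further hyperplane introduces a discontinuity that must be removed again. On the other hand, universal approximation suggests that a wide enough first layer could do almost everything.

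Earlier work does not decide between these views. Gibson [5] and Brightwell, Kenyon and Paugam-Moisy [3] studied which planar sets can be computed by a *single* threshold neuron on top of one hidden layer. Hu, Jin and Xu [6] extended exact representation to piecewise polynomials, with a second layer proportional to the size of the mesh. Optimal depths are now known for piecewise polynomials [7] and for ReLU networks [4], and approximation by deep threshold networks is studied in [10]. To our knowledge, the optimal width of the second threshold layer has not been considered.

We show that both expectations are wrong, and that the right exponent is about $n-2\sqrt n$. For the lower bound, we find points on which each first-layer neuron depends on only one of $k$ groups of coordinates. Reaching these points costs about $k$ dimensions, and the first layer can still handle about $n/k$ more. Balancing the two losses gives $2\sqrt n$. Most of the paper is devoted to showing that no arrangement of hyperplanes is substantially worse.

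## 2. Formal statement of results

### 2.1. Definitions and notations

Throughout, $n\ge2$ is fixed and $r=n+1$. Logarithms are to base 2. Constants in asymptotic estimates in $m$ may depend on $n$.

#### 2.1.1. Polyhedral theory

We identify $\mathbb R^n$ with $\{x_0=1\}\subset\mathbb R^r$, so that affine functions become linear forms.

**Definition 1.** An *arrangement* is a finite set $\mathcal A$ of pairwise nonproportional nonzero linear forms on $\mathbb R^r$ that contains $x_0$ and spans the dual space. Its *faces* are the classes of points with the same sign vector $(\operatorname{sgn}h(x))_{h\in\mathcal A}$. Its *flats* are the intersections of kernels of its forms, including $\mathbb R^r$. It is in *general position* if any $r$ of its forms are independent. A function $f:\mathbb R^n\to\mathbb R$ is *compatible* with $\mathcal A$ if $f(x)$ depends only on the face containing $x$.

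Any finite set of hyperplanes in $\mathbb R^n$ gives an arrangement after adding at most $r$ forms.

**Definition 2.** A *step* is a connected component of $F'\setminus F$, where $F\subset F'$ are flats and $\dim F'=\dim F+1$. A *chain from $F_0$* is a possibly empty sequence of steps $\varphi=(S_1,\dots,S_d)$, where $S_i$ is a component of $F_i\setminus F_{i-1}$.

Let $h$ be any linear form vanishing on $F_0$. We let $\operatorname{sgn}_\varphi(h)$ be the sign of $h$ on the first step on which it is not identically zero, and $0$ if there is none. A chain from $\{0\}$ is *admissible* if $\operatorname{sgn}_\varphi(x_0)>0$.

For $v_i\in S_i$ and all sufficiently small $\varepsilon>0$,
$$\operatorname{sgn}h(v_1+\varepsilon v_2+\dots+\varepsilon^{d-1}v_d)=\operatorname{sgn}_\varphi(h).\tag{1}$$
An admissible chain therefore singles out a face meeting $\mathbb R^n$. We write $f(\varphi)$ for the value of a compatible function $f$ on that face.

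#### 2.1.2. Neural network terminology

**Definition 3.** A linear threshold network with hidden layers of widths $w_1,w_2$ computes
$$x\mapsto c_0+\sum_{j=1}^{w_2}c_j\,\sigma\Big(b_j+\sum_{l=1}^{w_1}a_{jl}\,\sigma(h_l(x))\Big),\tag{2}$$
where the $h_l$ are affine. We let $\omega(f)$ be the least $w_2$ for which such a network equals $f$ everywhere. We let $\omega_n(m)$ be the maximum of $\omega(f)$ over all $f:\mathbb R^n\to\{0,1\}$ compatible with an arrangement of at most $m$ forms.

**Definition 4.** A function on chains is *additive* if it has the form $W(S_1,\dots,S_d)=\sum_iw(S_i)$. For $f$ compatible with $\mathcal A$, let $\kappa_{\mathcal A}(f)$ be the least $K$ for which there are additive functions $W_j$ and reals $c_j$ with
$$f(\varphi)=c_0+\sum_{j=1}^Kc_j\,\sigma(W_j(\varphi))\quad\text{for all admissible }\varphi.\tag{3}$$

Constants are additive on admissible chains, because each such chain has exactly one step of dimension one.

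### 2.2. Our contributions

#### 2.2.1. The worst case

Define
$$\gamma_n=n+2-\min_{k\in\{1,2,\dots\}}\Big(k+\frac{n+1}{k}\Big).$$
This differs from $n-2\sqrt n$ by at most an absolute constant.

**Theorem 1.** *There are $c_n,C_n>0$ such that, for all large $m$,*
$$c_n\frac{m^{\lfloor\gamma_n\rfloor}}{\log m}\le\omega_n(m)\le C_n\frac{m^{\gamma_n}}{\log m}.$$
*In particular, $\omega_n(m)=\Theta(m^{\gamma_n}/\log m)$ whenever $n+1$ has the form $k^2$ or $k(k+1)$. The lower bound also holds for networks that are only required to be correct almost everywhere.*

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|
| $\gamma_n$ | 1 | 3/2 | 2 | 8/3 | 10/3 | 4 | 14/3 | 16/3 | 6 |

#### 2.2.2. Bounded second layers

Let $\Delta(\mathcal A)$ be the largest number of forms of $\mathcal A$ vanishing on a two-dimensional flat. This is the largest number of hyperplanes through one line, possibly at infinity.

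**Theorem 2.** *If $f:\mathbb R^n\to\{0,1\}$ is compatible with $\mathcal A$, then*
$$\omega(f)\le 2^{O(n^2)}\Delta(\mathcal A)^{n-2}.$$
*Hence $\omega(f)$ is bounded by an absolute constant when $n=2$, and by $2^{O(n^2)}$ when $\mathcal A$ is in general position.*

The next statement shows that this is impossible without additional hyperplanes.

**Proposition 1.** *Let $\mathcal A$ consist of $m$ forms in general position. If every $h_l$ in (2) must be a multiple of a form of $\mathcal A$, then some compatible $0/1$-valued function requires $w_2=\Omega(m^{n-1}/\log m)$.*

#### 2.2.3. Individual functions

The definition of $\omega(f)$ ranges over first layers of unbounded size, whereas (3) is a finite problem about $\mathcal A$ alone. The two are nevertheless equivalent in fixed dimension.

**Theorem 3.** *Every $f:\mathbb R^n\to\mathbb R$ compatible with $\mathcal A$ satisfies*
$$\kappa_{\mathcal A}(f)\le\omega(f)\le 2^{O(n^2)}\kappa_{\mathcal A}(f).$$

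Section 3 contains three preliminary lemmas. Section 4 proves the results, starting with Theorem 3, on which the other upper bounds depend. Section 5 discusses consequences and open questions.

## 3. Preliminary results

We begin with a standard counting argument.

**Lemma 1.** *Let $V$ be a space of real functions on $P$ points, with $\dim V\le R$. If every $0/1$-valued function on these points equals $c_0+\sum_{j\le K}c_j\sigma(g_j)$ for some $g_j\in V$, then*
$$K\ge\frac{P-1}{1+R\log(P+1)}.$$

*Proof.* The class $\{\sigma(g):g\in V\}$ has VC-dimension at most $R$. By Sauer's lemma it has at most $(P+1)^R$ members; see [1, Chapter 3]. A space of dimension at most $K+1$ contains at most $2^{K+1}$ vectors with $0/1$ entries. Hence $2^P\le2^{K+1}(P+1)^{RK}$. ∎

**Lemma 2.** *Let $F$ be a flat and $v\in\mathbb R^r$. There is a chain $\varphi$ from $F$, ending at the smallest flat containing $F$ and $v$, such that $\operatorname{sgn}_\varphi(h)=\operatorname{sgn}h(v)$ for all $h\in\mathcal A$ vanishing on $F$.*

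*Proof.* Let $C$ be the closure of the set where these forms have the same signs as at $v$. This polyhedral cone has lineality space $F$ and spans the required flat. Take a maximal sequence $F=C_0\subset\dots\subset C_d=C$ of faces of $C$. Their spans $F_i$ are flats. Let $S_i$ be the component of $F_i\setminus F_{i-1}$ containing the relative interior of $C_i$.

If $h(v)=0$, then $h$ vanishes on $C$. If $h(v)>0$, then $h\ge0$ on $C$, so $h$ is positive on the first step where it does not vanish. The case $h(v)<0$ is symmetric. ∎

**Definition 5.** A *threshold sum* is a finite formal sum $g=\sum_la_l\sigma(h_l)$, where $a_l\in\mathbb R^K$ and the $h_l$ are nonzero linear forms. For a subspace $F$, we let $g^F$ consist of the terms whose forms vanish on $F$.

Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the maximum norm. The next lemma combines the usual proof of universal approximation with Kolmogorov's idea of using a few families of separated cubes [9].

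**Lemma 3.** *Let $Y$ be a real vector space of dimension $c\ge1$. Let $\mathcal B$ be a finite set of linear forms on $Y$, and let $U\subset Y\setminus\{0\}$ be finite. One can partition $Y\setminus\{0\}$ into finitely many cones $Q$, color them with $c2^c$ colors, and choose vectors $v_Q\ne0$, so that:*

1. *If $h\in\mathcal B$ and $h(v_Q)\neq0$, then $h$ has the sign of $h(v_Q)$ throughout $Q$.*
2. *For any color, any vectors $a_Q\in\mathbb R^K$ and any $\delta,M>0$, there are a threshold sum $e$ and a vector $b$ with $\|e+b-a_Q\|\le\delta$ on each cone $Q$ of that color, and $e+b\le-M$ on the rest of $Y$.*
3. *For any $M>0$, some threshold sum is zero at the origin and at most $-M$ elsewhere.*

*Moreover, no form used in parts 2 and 3 vanishes at a point of $U$.*

*Proof.* Choose coordinates $y_1,\dots,y_c$ in which each point of $U$ has rationally independent coordinates. Almost every choice works. We will use only nonzero rational forms, which gives the last assertion. For part 3, take $-M\sum_i(\sigma(y_i)+\sigma(-y_i))$ in every coordinate.

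For $y\ne0$, let $i$ be the first index maximizing $|y_i|$. Put $\epsilon=\operatorname{sgn}y_i$ and $u=(y_j/|y_i|)_{j\ne i}$. Fix a large integer $L$. The cone of $y$ is determined by $(i,\epsilon,\lfloor Lu\rfloor)$, and its color by $(i,\epsilon,\lfloor Lu\rfloor\bmod2)$. Each cone meets the unit sphere in a set of diameter at most $1/L$. The open cones
$$\{y:\ h(y)h(v)>0\text{ for all }h\in\mathcal B\text{ with }h(v)\ne0\},\qquad v\ne0,$$
cover the sphere. Lebesgue's number lemma gives part 1 for large $L$.

For part 2 we may assume $K=1$. The sets of values of $u$ for distinct cones of one color are at distance at least $1/L$. By the theorems of Tietze and Weierstrass, some polynomial in $u$ is within $\delta/2$ of $a_Q$ on each of them. By polarization, it is a sum of univariate polynomials in rational linear forms. Approximate these by step functions with rational breakpoints. When $\epsilon y_i>0$,
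$$\sigma(\langle q,u\rangle-\theta)=\sigma\Big(\sum_{j\ne i}q_jy_j-\theta\epsilon y_i\Big).$$
We obtain a function $\tau$, equal to a constant plus a threshold sum, that is within $\delta$ of $a_Q$ on each cone of the color.

The region with the given $(i,\epsilon)$ is defined by finitely many strict and weak rational inequalities. The number $z_1$ of violated inequalities is a constant plus a threshold sum. Within that region, count the indices $j$ for which $\lfloor Lu_j\rfloor$ has the wrong parity. This count agrees with a function $z_2$ of the same kind, built from the terms $\sigma(k\epsilon y_i-Ly_j)$ with $|k|\le L$. All three functions are bounded. Take $\tau-M_2z_2-M_1z_1$, choosing first $M_2$ and then $M_1$ sufficiently large. ∎

## 4. Main proofs

### Proof of Theorem 3

The following lemma says that a bounded number of threshold sums can evaluate an additive function on a chain representing the face of the input.

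**Lemma 4.** *Let $W$ be an additive function with values in $\mathbb R^K$. There are $2^{O(n^2)}$ threshold sums $g_\alpha$, vectors $b_\alpha$, a partition of $\mathbb R^r$ into possibly empty sets $D_\alpha$, and a map $\pi$ from $\mathbb R^r$ to chains from $\{0\}$, such that $\operatorname{sgn}_{\pi(x)}(h)=\operatorname{sgn}h(x)$ for all $h\in\mathcal A$, and*
$$\|g_\alpha+b_\alpha-W\circ\pi\|\le\tfrac12\ \text{ on }D_\alpha,\qquad g_\alpha+b_\alpha\le-1\ \text{ off }D_\alpha.$$

*Proof.* Put $\delta=1/(2r)$. Let $\Lambda=1+\max\|W(\varphi)\|$, where $\varphi$ ranges over chains from all flats, and put $M_c=(r-c+1)\Lambda$. For a subspace $F$, let $\overline F$ be the smallest flat containing it. We prove the following statement by induction on $c=0,\dots,r$.

> There are $N_c$ threshold sums $g_\alpha$ such that every subspace $F$ of codimension at most $c$ admits vectors $b_\alpha$, a partition $(D_\alpha)$ of $\mathbb R^r$, and a map $\pi$ into chains from $\overline F$, satisfying:
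>
> (a) $\operatorname{sgn}_{\pi(x)}(h)=\operatorname{sgn}h(x)$ for all $h\in\mathcal A$ vanishing on $F$;
>
> (b) $\|g_\alpha^F+b_\alpha-W\circ\pi\|\le c\delta$ on $D_\alpha$;
>
> (c) $g_\alpha^F+b_\alpha\le-M_c$ off $D_\alpha$.

The sums are common to all subspaces, while the other data depend on $F$. A sum can always be *switched off* at $F$ by taking $D_\alpha=\emptyset$ and a very negative $b_\alpha$. For $c=0$, take one zero sum, zero bias and the empty chain.

Suppose the statement holds for $c-1$. Let $\mathcal B$ consist of $\mathcal A$ and all forms in the existing sums. Call a subspace *special* if it has codimension $c$ and is an intersection of kernels of forms in $\mathcal B$. There are finitely many special subspaces. We keep the old sums and add new ones.

*Subspaces that are not special.* Let $F'$ be the intersection of the kernels of the forms in $\mathcal B$ vanishing on $F$. It has codimension at most $c-1$. Also $\overline{F'}=\overline F$, and $g_\alpha^{F'}=g_\alpha^F$ for every old sum. Use the data of $F'$ and switch off the new sums.

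*Special subspaces.* Apply Lemma 3 to $\mathbb R^r/F$ and the forms of $\mathcal B$ vanishing on $F$. For every other special subspace $F'$, put a nonzero vector of $(F+F')/F$ into $U$. Pull the cones and forms back to $\mathbb R^r$, and lift the vectors $v_Q$. Every form produced for $F$ then vanishes on $F$ and on no other special subspace.

The subspace $F_Q=F+\mathbb Rv_Q$ has codimension $c-1$. Let $b_{Q,\alpha},D_{Q,\alpha},\pi_Q$ be its data. Lemma 2, applied to $\overline F$ and $v_Q$, gives a chain $\varphi_Q$ from $\overline F$ to $\overline{F_Q}$. For $x\in Q$, let $\pi(x)$ be $\varphi_Q$ followed by $\pi_Q(x)$. For $x\in F$, let $\pi(x)$ be empty.

Property (a) is clear for $x\in F$, so let $x\in Q$. If $h(v_Q)\ne0$, the sign is decided within $\varphi_Q$, and it is correct by Lemma 3(1). If $h(v_Q)=0$, it is decided by $\pi_Q(x)$, and it is correct by induction.

Lemma 3(1) also gives, for each old sum,
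$$g_\alpha^F(x)=g_\alpha^{F_Q}(x)+g_\alpha^F(v_Q)\qquad(x\in Q).\tag{4}$$
For each old index $\alpha$ and each color $t$, apply Lemma 3(2) with
$$a_Q=W(\varphi_Q)+b_{Q,\alpha}-g_\alpha^F(v_Q).$$
This gives a sum $e_{F,\alpha,t}$ and a bias $b$. Choose $M$ so large that $g_\alpha^F+e_{F,\alpha,t}+b\le-M_c$ outside the cones of color $t$. Define
$$g_{\alpha,t}=g_\alpha+\sum_{F\text{ special}}e_{F,\alpha,t}.$$
By the choice of $U$, we have $g_{\alpha,t}^F=g_\alpha^F+e_{F,\alpha,t}$. On a cone $Q$ of color $t$, equation (4) now yields
$$\big\|g_{\alpha,t}^F+b-\big(W(\varphi_Q)+g_\alpha^{F_Q}+b_{Q,\alpha}\big)\big\|\le\delta.$$
Let $D_{\alpha,t}$ be the union of the sets $Q\cap D_{Q,\alpha}$ over the cones of color $t$. Then (b) follows by induction. On $Q\setminus D_{Q,\alpha}$ the value is at most $-M_{c-1}+\Lambda=-M_c$, which gives (c).

The sets $D_{\alpha,t}$ partition $\mathbb R^r\setminus F$. To cover $F$, introduce one more sum: the total, over all special subspaces, of the sums from Lemma 3(3) with $M=M_c$. At $F$, give it bias zero and the set $D=F$. Finally, switch off the old sums at $F$.

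This completes the induction with $N_c=(1+c2^c)N_{c-1}+1$. Thus $N_r=2^{O(n^2)}$, and the case $F=\{0\}$ is the lemma. ∎

*Proof of Theorem 3.* Suppose (2) computes $f$. A form is positive throughout a component of $F_i\setminus F_{i-1}$ only if it vanishes on $F_{i-1}$. Consequently,
$$\sigma(\operatorname{sgn}_\varphi(h))=\sum_i\mathbb 1_{\{h>0\text{ throughout }S_i\}},$$
which is additive. Evaluate the network at the point in (1), rescaled to have $x_0=1$. This gives (3) with $K=w_2$.

Conversely, suppose (3) holds. Subtract a small positive constant from each $W_j$ and rescale, so that $|W_j|\ge1$ on admissible chains and (3) is preserved. Apply Lemma 4 to $W=(W_1,\dots,W_K)$. For $x\in\mathbb R^n$, the chain $\pi(x)$ is admissible and
$$f(x)=f(\pi(x))=c_0+\sum_\alpha\sum_{j=1}^Kc_j\,\sigma\big((g_\alpha(x)+b_\alpha)_j\big).$$
This is a network with $2^{O(n^2)}K$ second-layer neurons. ∎

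### Proofs of Theorem 2 and Proposition 1

We first remove the orientations from the problem. A subset $X\subseteq\mathcal A$ is *closed* if $X=\mathcal A\cap\operatorname{span}X$, and its *rank* is $\dim\operatorname{span}X$. A *flag* is a sequence of closed sets
$$\emptyset=X_0\subset X_1\subset\dots\subset X_r=\mathcal A,\qquad\operatorname{rank}X_j=j.$$
Flags correspond to maximal sequences of flats $F_0\subset\dots\subset F_r$, with $X_j$ the set of forms vanishing on $F_{r-j}$. We will repeatedly use the following fact:
$$X_l\text{ is determined by }X_{l-1}\text{ and any one element of }X_l\setminus X_{l-1}.\tag{5}$$

A function on flags is *additive* if it has the form $\sum_ju_j(X_{j-1},X_j)$. The *cost* of a set $T$ of flags is the least number of functions $\sigma(G)$, with $G$ additive, whose span contains $\mathbb 1_T$. Cost is subadditive over disjoint unions.

**Lemma 5.** *If every set of flags has cost at most $K$, then $\kappa_{\mathcal A}(f)\le2^{r+1}K$ for every compatible $0/1$-valued $f$.*

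*Proof.* For each pair of consecutive flats, label its two steps $+$ and $-$. The *type* of an admissible chain is its sequence of labels. There are fewer than $2^{r+1}$ types.

For each flat, fix a maximal sequence of flats above it. This completes each admissible chain $\varphi$ to a flag $\Phi(\varphi)$, and $\Phi$ is injective on each type. On a type of length $d$, an additive function of $\Phi(\varphi)$ agrees with an additive function of $\varphi$: assign the terms from the completion to the step of dimension $d$.

Now take $d$, subtract the number of steps of dimension at most $d$ with the prescribed label, and add the number of steps of dimension greater than $d$. This additive function is zero on the given type and at least one on all others. Subtracting a large multiple of it makes any threshold vanish outside the type.

For each type, represent the set of flags $\Phi(\varphi)$ with $\varphi$ of that type and $f(\varphi)=1$. Restrict the representation to the type as above, and add the results. ∎

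**Lemma 6.** *Let $\mathcal G$ be a set of flags defined by conditions on the individual pairs $(X_{i-1},X_i)$. Fix $j$, and call the flags of $\mathcal G$ with a given $(X_{j-1},X_j)$ a $j$-row. Order the closed sets arbitrarily, and order the flags lexicographically, with any order of significance for the positions.*

*A union of intervals of the $j$-rows, at most one from each row, has cost at most 2. In particular, every subset of $\mathcal G$ has cost at most twice the largest size of a $j$-row.*

*Proof.* Regard the closed sets as digits in a large base. The lexicographic order is then given by an injective, integer-valued additive function $\nu$. The number $z$ of violated conditions is also additive. In each row, describe the interval by $t_1\le\nu\le t_2$, with $t_1=t_2+1$ if it is empty. The endpoints depend only on $(X_{j-1},X_j)$. For large $M$, the required indicator is
$$\sigma(\nu-t_1+1-Mz)-\sigma(\nu-t_2-Mz).$$
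The last assertion follows by using singletons. ∎

*Proof of Theorem 2.* Let $\mathcal G$ consist of all flags, and take $j=r-1$. Within a row, only $X_1,\dots,X_{r-3}$ vary. They lie in $X_{r-2}$, which has at most $\Delta(\mathcal A)$ elements. By (5), the row has at most $\Delta(\mathcal A)^{n-2}$ members. Apply Lemma 6, Lemma 5 and Theorem 3. In general position, $\Delta(\mathcal A)=n-1$. ∎

*Proof of Proposition 1.* The $m-1$ affine hyperplanes cut $\mathbb R^n$ into at least $\binom{m-1}{n}$ open regions. On these regions, all second-layer preactivations lie in the span of $1$ and the functions $\sigma(h)$, $h\in\mathcal A$. Apply Lemma 1 with $R=m+1$. ∎

### Proof of Theorem 1

Write $\gamma=\gamma_n$ and $m=|\mathcal A|$. We divide the flags into $O(\log^{r-1}m)$ *groups*. A group is specified by powers of two $d_1,\dots,d_{r-1}\le m$ and the conditions
$$d_l\le|X_l\setminus X_{l-1}|<2d_l.$$
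Its *profile* is the vector $s$ with $s_l=\log d_l/\log m$ for $l<r$, and $s_r=1$ by convention. For $1\le j\le r$, put
$$E_j(s)=\sum_{l<j}\big(\max(s_l,\dots,s_{j-1})-s_l\big)+\sum_{l>j}(1-s_l),\qquad E(s)=\min_jE_j(s).$$

**Lemma 7.** *In a group with profile $s$, each $j$-row has at most $(2r)^rm^{E_j(s)}$ members.*

*Proof.* Choose the unspecified sets in increasing order of rank. Given $X_{l-1}$, the possible differences $X_l\setminus X_{l-1}$ are disjoint by (5), and each has at least $d_l$ elements. For $j<l<r$, this leaves at most $m/d_l$ choices.

For $l<j$, the differences lie in $X_{j-1}\setminus X_{l-1}$. If the choices so far extend to a flag of the row, this set has at most $2r\max(d_l,\dots,d_{j-1})$ elements. There are then at most $2r\max(d_l,\dots,d_{j-1})/d_l$ choices. Multiply these bounds. ∎

The next inequality is the source of the exponent.

**Lemma 8.** *For all $s\in[0,1]^r$ with $s_r=1$, we have $E(s)\le\gamma$. If equality holds, then $r=k\rho$ for integers $k,\rho\ge2$, we have $\gamma=(k-1)(\rho-1)$, and $s$ consists of $k$ copies of the block $(0,\dots,0,1)$ of length $\rho$.*

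*Proof.* Put
$$a_j=\sum_{l\le j}\big(1-\max(s_l,\dots,s_j)\big),\qquad t=\sum_js_j,\qquad L=\max_j(a_{j-1}+1-s_j).$$
Then $a_0=a_r=0$ and $E_j(s)=r-t-(a_{j-1}+1-s_j)$. Thus $E(s)=r+1-N$, where $N=t+L+1$.

Since $1-\max(u,v)\ge(1-u)(1-v)$ for $u,v\in[0,1]$, we have $a_j\ge(1-s_j)(a_{j-1}+1)$. Write $t=k+\theta$ with $k=\lfloor t\rfloor\ge1$. Then
$$r=\sum_j(a_{j-1}+1-a_j)\le\sum_js_j(a_{j-1}+1)\le tL+\sum_js_j^2\le tL+k+\theta^2.\tag{6}$$
The last inequality follows from strict convexity. It is tight only if $k$ entries of $s$ equal one and at most one other entry is nonzero.

Let $\mu=\min_{i\ge1}(i+r/i)$, so that $i(\mu-i)\le r$ for every positive integer $i$. Expanding gives
$$tL+k+\theta^2=(1-\theta)\,k(N-k)+\theta\,(k+1)(N-k-1)\le r+t(N-\mu).\tag{7}$$
Together, (6) and (7) imply $N\ge\mu$, which is $E(s)\le\gamma$.

Suppose $N=\mu$. Then all inequalities in (6) and (7) are tight. Equation (7) gives $\mu=k+r/k$. Since $\mu\le2+r/2<r+1$, we have $k\ge2$ and $\gamma>0$. Equation (6) gives $a_{j-1}=L$ whenever $s_j=1$.

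Cut $s$ after each of its $k$ ones. At most one entry is fractional, so some block has the form $(0,\dots,0,1)$. Any such block has length $L+1$, by the preceding identity. Thus $L$ is an integer.

If $\theta>0$, tightness in (7) gives $k(\mu-k)=(k+1)(\mu-k-1)$, so $\mu=2k+1$. Then $t=\mu-L-1$ is an integer, a contradiction. Hence $\theta=0$, and all blocks have length $\rho=L+1$. Finally, $\gamma=r+1-k-\rho=(k-1)(\rho-1)$, which forces $\rho\ge2$. ∎

Lemmas 5–8 and Theorem 3 already give the upper bound up to logarithmic factors. To obtain the denominator $\log m$, we select several flags of a row at once. There is an analogous saving for matrices. Every Boolean $M\times M$ matrix is a linear combination of $O(M/\log M)$ matrices of the form $\mathbb 1_{\{a(i)=b(j)\}}$, and this order is optimal [2, 11]. We need a version in which different rows have different ground sets.

**Lemma 9.** *Let $m$ be large, and let $T\subseteq C$ with $|C|=u\le m$. For some $J=O(u/\log m+m^{1/4})$, take $J$ independent, uniformly random orders on $C$. With probability at least $1-m\exp(-m^{1/8})$, the set $T$ is a disjoint union of intervals, at most one from each order.*

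*Proof.* We remove intervals from $T$, using a fresh order each time. Suppose $\tau\ge m^{1/4}$ elements remain. Define $i\ge1$ by $2^{-i}u<\tau\le2^{1-i}u$, and put $p=\lfloor\log m/(16(i+1))\rfloor$. If $p=0$, remove a singleton.

Otherwise, reveal the first $\lfloor\tau/(2p)\rfloor$ consecutive segments of length $p$ in the order. Each revealed element lies in the remaining set with conditional probability at least $\tau/(2u)\ge2^{-i-1}$. Each segment therefore lies in that set with conditional probability at least $m^{-1/16}$. The probability that none does is at most $\exp(-m^{1/8})$. Remove a successful segment.

In both cases at least $\log m/(32(i+1))$ elements are removed. Each value of $i$ thus accounts for at most $1+32(i+1)2^{-i}u/\log m$ rounds, for a total of $O(u/\log m+\log m)$. Remove the last $m^{1/4}$ elements singly. There are at most $m$ rounds, so a union bound finishes the proof. ∎

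*Proof of Theorem 1, upper bound.* By Lemma 5 and Theorem 3, it suffices to show that every set $T$ of flags has cost $O(m^\gamma/\log m)$. We treat each group separately, using an index $j$ that minimizes $E_j(s)$.

By Lemma 8, the set $Z=\{s:E(s)=\gamma\}$ is finite, possibly empty. Triangulate the domain so that $E$ is affine on each simplex. Each simplex has at most one vertex in $Z$. It follows that, for some $c>0$ depending only on $r$,
$$E(s)\le\gamma-c\min\{1,\operatorname{dist}(s,Z)\},\tag{8}$$
where distance is measured in $\ell_1$ and is infinite if $Z=\emptyset$.

Put $\eta=1/(2r^2+2)$. By Lemmas 6 and 7, the groups at distance more than $\eta$ from $Z$ contribute $O(m^{\gamma-c\eta}\log^{r-1}m)$ to the cost. This is within the required bound.

For a remaining group, let $K_s$ be its largest row size. If $s^*\in Z$, then $m^{-c\|s-s^*\|_1}$ is a product of factors $d_l^{-c}$ or $(d_l/m)^c$. Summing geometric series in (8) gives
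$$\sum_sK_s=O(m^\gamma).\tag{9}$$

Fix a group with $\|s-s^*\|_1\le\eta$, and let $k,\rho$ describe $s^*$ as in Lemma 8. For a position $l\notin\{j-1,j\}$, a *fiber* is a maximal set of flags in the group that agree outside position $l$. Each fiber lies in one row and has at most $m$ members. We claim that $l$ can be chosen so that each row contains $O(m^{\gamma-1/2})$ fibers.

If $j\le r-2$, take $l=r-1$. Counting fibers omits the factor $m/d_{r-1}\ge m^{1-\eta}$ from the proof of Lemma 7. This proves the claim in this case.

If $j\ge r-1$, put $q=r-\rho$ and take $l=q-1$. Exactly $\gamma-1$ of the entries $s_1^*,\dots,s_{q-2}^*$ are zero. So the number of choices for $X_1,\dots,X_{q-2}$ is at most
$$\prod_{i\le q-2}m/d_i\le m^{\gamma-1+\eta}.$$
For $q\le i<j-1$, the set $X_i$ omits at most $D=2rm^\eta$ elements of the fixed set $X_{j-1}$. There are at most $(rD+1)^r$ such closed subsets. Indeed, their intersection $I$ is already the intersection of at most $r$ of them, since each strict decrease lowers the rank. Hence $|X_{j-1}\setminus I|\le rD$, and each such subset is generated by $I$ and at most $r$ of these elements. Altogether the row has $O(m^{\gamma-1+(r^2+1)\eta})=O(m^{\gamma-1/2})$ fibers, as claimed.

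Now draw
$$O\big(K_s/\log m+m^{\gamma-1/4}\big)\tag{10}$$
independent, uniformly random orders on the closed sets. Make position $l$ the least significant. Each fiber is then consecutive in its row and is ordered uniformly at random.

Within each row, allocate disjoint batches of these orders to the fibers, with the sizes required by Lemma 9. There are at most $m^r$ fibers in total. With positive probability, Lemma 9 therefore succeeds for the intersection of $T$ with every fiber. Each order is used at most once per row, so by Lemma 6 the cost of $T$ within the group is bounded by (10). Summing over the groups and using (9) gives $O(m^\gamma/\log m)$. ∎

*Proof of Theorem 1, lower bound.* Let $k\le r$ minimize $k+r/k$, and put $\rho=\lceil r/k\rceil$. Split the coordinates as $\mathbb R^r=Y_1\oplus\dots\oplus Y_k$, with $1\le r_i=\dim Y_i\le\rho$. Write $y_{i,0},\dots,y_{i,r_i-1}$ for the coordinates of $Y_i$, where $y_{1,0}=x_0$.

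Put $M=\lfloor m/r\rfloor-1$. The forms $y_{i,0}$ and $y_{i,l}-py_{i,0}$, for $1\le l<r_i$ and $p=0,\dots,M$, make up an arrangement of size at most $m$. For $a_i\in\{1,\dots,M\}^{r_i-1}$, let $C_i(a_i)\subset Y_i$ be the open cone defined by
$$y_{i,0}>0,\qquad(a_{i,l}-1)y_{i,0}<y_{i,l}<a_{i,l}y_{i,0}\quad(1\le l<r_i).$$
The $M^{r-k}$ products $C_1(a_1)\times\dots\times C_k(a_k)$ are distinct open faces. Given any $0/1$ labeling $\lambda$ of the tuples $a=(a_1,\dots,a_k)$, let $f_\lambda$ take the value $\lambda(a)$ on the corresponding face and zero elsewhere.

Take a network equal to $f_\lambda$ almost everywhere, and discard first-layer forms that are identically zero. Choose $v_i(a_i)\in C_i(a_i)$ so that a first-layer form vanishes there only if it vanishes on all of $Y_i$. For sufficiently small $\varepsilon>0$, consider the points
$$v(a)=v_1(a_1)+\varepsilon v_2(a_2)+\dots+\varepsilon^{k-1}v_k(a_k),$$
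rescaled to have $x_0=1$.

At $v(a)$, each first-layer form $h$ has the nonzero sign of $h(v_i(a_i))$, where $i$ is the first index with $h|_{Y_i}\ne0$. The network is therefore constant near $v(a)$, and its value there must be $\lambda(a)$. Moreover, as a function of $a$, every second-layer preactivation belongs to
$$V=\{u_1(a_1)+\dots+u_k(a_k)\},\qquad\dim V\le kM^{\rho-1}.$$
The points $v(a)$ depend on the network, but $V$ does not. By Lemma 1, some $\lambda$ requires
$$w_2=\Omega\big(M^{r-k-\rho+1}/\log M\big).$$
Since $r+1-k-\lceil r/k\rceil=\lfloor\gamma\rfloor$, this completes the proof. ∎

## 5. Discussions and open questions

### 5.1. More values and shortcut networks

A compatible function with $q$ values is a constant plus a linear combination of $q-1$ indicators. Its second layer therefore needs at most $(q-1)\omega_n(m)$ neurons. Some restriction on the values is necessary, because all values of (2) lie in the rational span of $c_0,\dots,c_{w_2}$. Rationally independent values on the faces of an arrangement in general position force $w_2=\Omega(m^n)$.

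The shortcut networks of [8] replace the output coefficients by affine functions of the input. Suppose that on each face, $f$ agrees with one of $q$ given affine functions. The same decomposition gives a shortcut network for $f$ with at most $q\,\omega_n(m)+1$ second-layer neurons.

### 5.2. Total size

The lower bound in Theorem 1 also bounds the total size of a network with two hidden layers. With three hidden layers, the functions $f_\lambda$ need only $O(m^{n/2})$ neurons. To see this, split the $r-k\le n-1$ entries of $a$ into two halves. Let the second layer compute the indicators $I_u$ and $J_v$ of their possible values. Then
$$f_\lambda=\sum_u\sigma\Big(I_u+\sum_{v:\,\lambda(u,v)=1}J_v-1\Big).$$
In large fixed dimension, a third hidden layer thus gives a nearly quadratic saving for these functions.

### 5.3. Open questions

When $n\ge4$ and $\gamma_n$ is not an integer, Theorem 1 leaves a gap of less than one in the exponent. Lemma 8 shows that $\gamma_n$ itself is then not attained, since $Z$ is empty. Our count of flags uses only the matroid of the arrangement, so closing the gap may require real incidence geometry. The first open case is whether $\omega_4(m)=m^{1+o(1)}$.

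The first layers in our upper bounds are finite, but Lemma 3 uses compactness, and we obtain no bound on their width in terms of $m$ alone. Can the upper bound of Theorem 1 be achieved with a first layer of polynomial width?

Finally, Theorem 2 gives a least integer $K$ such that every polygonal subset of the plane is computed with $K$ second-layer neurons. We do not know its value.
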